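# Burst-Sensitive Forecast of $q$ Level Shifts in Gaussian Noise via $2q+1$ Linear Views

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multi-scale traffic forecasters such as P2FMS reduce a window of $\tau$ slots to a few linear views (lags and an exponential smoother) and fuse them nonlinearly. We determine how burst-sensitive such a design can be. Traffic is modeled as a known profile, plus Gaussian noise of known variance, plus at most $q$ level shifts of arbitrary size. A forecaster is scored by the worst-case ratio of its excess squared error to that of an oracle told when the latest shift occurred. With $\ell$ lags and one smoother, the ratio is $\Omega(\sqrt{\tau/\ell})$ for every fusion rule, and any fixed number of lags and smoothers leaves it polynomial in $\tau$. Over all choices of $N$ fixed linear views there is a sharp threshold. For fixed $q$ and $\tau\to\infty$, the best ratio is $\tau^{1/N+o(1)}$ when $N\le 2q$ and $(\log\tau)^{4q-1+o(1)}$ when $N=2q+1$. The latter is attained by the window mean and $2q$ explicit power-law filters. For a single shift, the best ratio is $\Theta(\log^3\tau)$ with three views, $(\log\tau)^{2+o(1)}$ with four, and $\Theta(\log^2\tau)$ with any fixed number from five on.**

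***Index Terms*—Traffic forecast, bursts, multi-scale representation, personalized fusion, minimax lower bounds.**

## I. Introduction

Sudden changes in base-station traffic pull a forecaster in two directions. Just after a burst, only the last few slots describe the current load. In quiet periods, a long average is needed to suppress noise. The age of the latest burst is unknown, so the forecaster must serve all time scales at once.

Xue *et al.* [1] address this with Personalized Federated Forecasting with Multi-property Self-fusion (P2FMS). A shared network reads a few closeness and period lags, a local damped-trend smoother reads the whole window, and a personalized combiner fuses their outputs. Their experiments show improved accuracy on bursts, and they suggest stronger backbones as a route to further gains.

Whatever the backbone, the forecast depends on the window only through a few *linear views*. In the experiments of [1], these are six lags and one smoother output. This raises two questions. How much burst sensitivity do these views permit, and how much would the best views permit? Classical adaptive estimation uses one average per dyadic scale [7], which suggests that the number of views must grow with the window.

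We show that a bounded number of views is enough to lose only a polylogarithmic factor. A filter whose weights decay as $s^{-1/2}$ sees a level shift of age $k$ with amplitude $\sqrt{k}$, as the oracle does, while its noise variance is only $O(\log\tau)$. Further filters with logarithmic modulation reveal the age.

Our contributions concern at most $q$ level shifts in Gaussian noise, with known profile and noise level:

- We prove that the views of P2FMS lose a factor $\Omega(\sqrt{\tau/\ell})$ against the oracle, regardless of backbone, combiner and training. A fixed number of additional smoothers cannot remove the polynomial loss.
- We construct $2q+1$ views that lose only $O(\log^{4q-1}\tau)$.
- We show that, among all fixed linear views, neither $2q+1$ nor the exponent $4q-1$ at that number of views can be reduced.
- For one shift, we determine the optimal exponent for every fixed number of views.

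## II. Related Work

The problem joins fixed-filter forecasting with adaptive estimation. We review both.

### A. Forecasting From Fixed Views

The closeness, period and trend decomposition was popularized in [2], and closeness and period inputs were used for federated traffic prediction in [3]. Spectral filtering [4], [5] bounds the number of fixed filters needed to predict linear dynamical systems, and filter-count lower bounds appear in [5], [6]. These bounds concern linear readouts. Our lower bounds allow every measurable readout.

### B. Adaptation and Sparse Recovery

Lepski's method [7], applied to $O(\log\tau)$ dyadic averages, achieves ratio $O(\log\tau)$ in our model. A logarithmic price is unavoidable even with the full window [7], [8]. Nonlinear online tracking of changing means is studied in [10], [11], without a budget of linear views. Our Lemma 1 is a variant of the constrained risk inequality of Brown and Low [8] and the between-class modulus of Cai and Low [9].

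It is classical that about $2q$ noiseless measurements identify $q$ spikes [12]. For Fourier measurements, clustered spikes amplify noise with exponent $2q-1$ [13], [14]. These are the closest precedents for the numbers $2q+1$ and $4q-1$. They concern a prescribed measurement family, whereas we optimize over all linear views and demand near-oracle accuracy at every age simultaneously. We know of no earlier polylogarithmic guarantee of this kind from a bounded number of views, nor of matching lower bounds.

## III. Background and Problem

Index the window by age, so that $x_s$ is the traffic $s$ slots before the target slot, for $1\le s\le\tau$. Let $\tau\ge3$ and $L=\log\tau$, using natural logarithms. We assume

$$x_s=\pi_s+\theta_s+\sigma\xi_s,\qquad x_0=\pi_0+\theta_1+\sigma\xi_0, \tag{1}$$

where $x_0$ is the target and the $\xi_s$ are independent standard normals. The client knows its profile $\pi$, for example a daily cycle, and its noise level $\sigma$.

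The burst component $\theta\in\mathbb R^\tau$ is unknown. Fix $q\ge1$. Let $\Theta_k$ consist of the vectors with $\theta_1=\dots=\theta_k$ and with $\theta_s\ne\theta_{s+1}$ for at most $q$ indices $s$. The *age* of $\theta$ is the largest $k$ with $\theta\in\Theta_k$. An oracle that knows the age averages the last $k$ slots. Its mean squared error exceeds the noise floor $\sigma^2$ by $\sigma^2/k$.

A forecaster with $N$ views has the form $f(Ax)$, where $A\in\mathbb R^{N\times\tau}$ is fixed and $f$ is any measurable map. By linearity, the client can remove $\pi$ and rescale after taking the views. We therefore set $\pi=0$ and $\sigma=1$.

Only the row space $V$ of $A$ matters. With $P$ the orthogonal projection onto $V$, define

$$R(V)=\inf_f\max_{1\le k\le\tau}\sup_{\theta\in\Theta_k}k\,\mathbb E\big(f(Px)-\theta_1\big)^2,\qquad R_{q,N}=\inf_{\dim V\le N}R(V). \tag{2}$$

P2FMS is such a forecaster whenever its smoother is initialized linearly from the window. Its networks, location embedding and trained parameters are all part of $f$.

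We write $b_k$ for the indicator vector of $\{1,\dots,k\}$ and $\mathbf 1=b_\tau$. Unmarked norms are Euclidean. Positive constants $c,C$ may change between lines. They depend only on $q$ and on parameters explicitly held fixed.

## IV. The Power-Law Fusion Framework

### A. Framework Overview

Each client computes $2q+1$ views that depend only on $\tau$ and $q$. It then fits a piecewise constant signal to these views, with a penalty that favors old bursts, and forecasts the fitted current level.

### B. Multi-Scale Power-Law Views

For $\varphi:[0,L]\to\mathbb R$, define a filter $a^\varphi$ by

$$a^\varphi_s=F(s)-F(s-1),\qquad F(0)=0,\quad F(s)=\Big(1-\frac s\tau\Big)\sqrt s\,\varphi(\log s). \tag{3}$$

The *power-law views* are $\mathbf 1$ and the filters $a^\varphi$ with $\varphi(u)=(u/L)^i$, for $i=0,\dots,2q-1$.

### C. Personalized Fusion

Given any $N$ views, the client outputs $\hat\theta_1$, where

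$$(\hat k,\hat\theta)\in\arg\min_{k',\ \theta'\in\Theta_{k'}}\Big\{\|Px-P\theta'\|^2-4N\log k'\Big\}. \tag{4}$$

A minimizer exists because each $\Theta_{k'}$ is a finite union of subspaces. Ties are broken by a fixed rule.

## V. Further Analysis

### A. Theoretical Analysis

Let $\Lambda=\Lambda(V)\in[0,\infty]$ be the least constant such that

$$k\Big(1+\log\frac{k'}k\Big)(\theta_1-\theta'_1)^2\le\Lambda\,\|P(\theta-\theta')\|^2 \tag{5}$$

for all $k\le k'$, $\theta\in\Theta_k$ and $\theta'\in\Theta_{k'}$. The first lemma reduces the statistical problem to (5).

*Lemma 1:* If $\dim V\le N$, then $\Lambda/8\le R(V)\le24N\Lambda$. The rule (4) satisfies the upper bound.

The proof is in Appendix A. The second lemma is the geometric obstruction behind the exponent $4q-1$.

*Lemma 2:* Fix $n\ge2$. Let $e_1,\dots,e_M\in\mathbb R^n$ be unit vectors such that all determinants $\det(e_{i_1},\dots,e_{i_n})$ with $i_1<\dots<i_n$ are nonzero and share a sign. If $M\ge M_0(n)$, then for some $i$,

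$$\operatorname{dist}\big(e_i,\operatorname{span}(e_{i+1},\dots,e_{i+n-1})\big)\le C_nM^{1-n}.$$

The proof is in Appendix B. The next two theorems locate the threshold.

*Theorem 1:* If $1\le N\le2q$, then

$$\tfrac18(\tau^{1/N}-1)\le R_{q,N}\le24N\tau^{1/N}(1+\log\tau).$$

*Theorem 2:* For fixed $q$ and all sufficiently large $\tau$,

$$c\Big(\frac{\log\tau}{\log\log\tau}\Big)^{4q-1}\le R_{q,2q+1}\le C\log^{4q-1}\tau.$$

The power-law views with the rule (4) satisfy the upper bound. For $q=1$, the lower bound improves to $c\log^3\tau$.

These theorems are proved in Appendices C and D. Beyond the threshold, extra views have limited value.

*Theorem 3:* For all $q$ and $N$, we have $R_{q,N}\ge\log^2\tau/(192N)$. For one shift, $R_{1,5}\le C\log^2\tau$, and $R_{1,4}\le C_\varepsilon\log^{2+\varepsilon}\tau$ for every $\varepsilon>0$.

The proof is in Appendix E. In particular, the $O(\log\tau)$ ratio of Lepski's method requires $\Omega(\log\tau)$ views.

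### B. Limits of Lags and Smoothers

*Theorem 4:* Let $q\ge1$ and $1\le\ell\le\tau$.

1. If $V$ is spanned by $\ell$ coordinate vectors and one arbitrary filter, then $R(V)\ge\frac1{24}\sqrt{\tau/\ell}$.
2. Fix $\ell$ and $m$. Let $V$ be spanned by $\ell$ coordinate vectors and by filters whose first $\lfloor\tau/2\rfloor$ weights obey a common constant-coefficient linear recurrence of order $m$. Then $R(V)\ge c\,\tau^{1/(2(\ell+m+1))}$.

The proof is in Appendix F. Part 1 covers P2FMS with any lag positions and smoothing parameters.

Part 2 covers $J$ damped-trend smoothers initialized from the older half of the window. Each has a two-dimensional linear state, so the Cayley–Hamilton theorem gives a common recurrence with $m=2J$. The smoothing parameters may depend on $\tau$ and on the client.

### C. Cost Analysis

The power-law views take $O(q\tau)$ operations per forecast. For fixed $q$, the rule (4) solves $O(\tau^q)$ least-squares problems of constant size. With one shift, the total cost is $O(\tau)$, the same order as running a smoother over the window. Given $\pi$ and $\sigma$, no training or communication is needed.

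## VI. Discussion

The separation is asymptotic in $\tau$ with $\ell$ fixed. This regime arises in P2FMS when slots are shortened, so that each period contains more of them. Our constants do not rank methods at the value $\tau=72$ used in [1].

The ratio measures how quickly a forecaster absorbs a burst that has already begun. The upper bounds assume step-shaped bursts. The lower bounds hold for any larger signal class, but they use unrestricted burst heights and do not apply to networks that process the entire raw window nonlinearly.

We leave three gaps: the $\log\log\tau$ factors in Theorem 2 for $q\ge2$, the lower-order factor in $R_{1,4}$, and the exact exponents for $q\ge2$ and $N>2q+1$.

## VII. Conclusion

For level shifts in Gaussian noise, the burst sensitivity of P2FMS is limited by its views, whatever network fuses them. Fixed numbers of lags and smoothers lose a power of the window length. Exactly $2q+1$ linear views are needed to reduce the loss to a polylogarithm, and power-law filters attain the best exponent at that number.

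## Appendix A: Proof of Lemma 1

*Lower bound.* Suppose $f$ has ratio $R<\infty$, and take $\theta,\theta'$ as in (5). The sets $\Theta_k$ are closed under scaling.

If $P(\theta-\theta')=0$, the two observation laws coincide at every scale. Finite risk then forces $\theta_1=\theta'_1$.

Otherwise, scale both vectors so that $\|P(\theta-\theta')\|^2=1+\log(k'/k)$. The likelihood ratio of $\theta$ to $\theta'$ has second moment $ek'/k$ under $\theta'$. By Cauchy–Schwarz,

$$|\mathbb E_\theta f-\theta'_1|\le\sqrt{ek'/k}\sqrt{R/k'}=\sqrt{eR/k}.$$

Also $|\mathbb E_\theta f-\theta_1|\le\sqrt{R/k}$. Hence (5) holds with constant $(1+\sqrt e)^2R\le8R$.

*Upper bound.* Let $\theta\in\Theta_k$ and $W=\|P\xi\|^2$. Comparing the minimizer of (4) with $(k,\theta)$ gives

$$\|Px-P\hat\theta\|^2\le W+4N\log(\hat k/k).$$

It follows that $\|P(\hat\theta-\theta)\|^2\le4W+8N\log(\hat k/k)$.

If $\hat k\ge k$, then (5) gives $k(\hat\theta_1-\theta_1)^2\le\Lambda(4W+8N)$.

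If $\hat k<k$, then $k/\hat k\le e^{W/(4N)}$, and (5) gives $k(\hat\theta_1-\theta_1)^2\le4\Lambda We^{W/(4N)}$.

The variable $W$ is chi-squared with at most $N$ degrees of freedom. Thus $\mathbb EW\le N$ and

$$\mathbb E\,We^{W/(4N)}\le N\big(1-\tfrac1{2N}\big)^{-N/2-1}\le3N.$$

Adding the two cases gives $24N\Lambda$. ∎

*Two facts used below.* Let $v=\mu\mathbf 1+\sum_{j\le2q}D_jb_{k_j}$ with all $k_j\ge k$. Then $v$ is a difference of two members of $\Theta_k$, so

$$k\,v_1^2\le\Lambda\|Pv\|^2. \tag{6}$$

Taking $v=\mathbf 1$ gives $\tau\le\Lambda\|P\mathbf 1\|^2$, and hence $\Lambda\ge1$.

Next, the unit vectors $\psi_j=2^{-j/2}b_{2^j}$ have Gram matrix $2^{-|i-j|/2}$, whose row sums are below $6$. Thus $\sum_j\psi_j\psi_j^\top\preceq6I$. Every orthogonal projection $Q$ therefore satisfies

$$\sum_{k=2^j\le\tau}\|Qb_k\|^2/k\le6\operatorname{rank}Q. \tag{7}$$

## Appendix B: Proof of Lemma 2

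We use Neville elimination [15] in a basis of maximal volume. Choose as a basis $n$ of the vectors with largest absolute determinant. By Cramer's rule, all coordinates of every $e_i$ lie in $[-1,1]$.

Call a sequence *regular* if, for each nonempty set $S$ of coordinates, the minors on $S$ of $|S|$ consecutive terms are nonzero and share a sign.

Some run of at least $(M-n)/(n+1)$ consecutive indices avoids the basis. This run is regular. Indeed, each minor is a fixed multiple of the determinant formed by its terms and the basis vectors outside $S$. The permutation that sorts these vectors does not depend on the position within the run.

Now let $(v_i)$ be regular in $\mathbb R^r$, with $r\ge2$. Each coordinate has constant sign, and the ratio of any two coordinates is monotone. Each pair therefore changes order in absolute value at most once. On a consecutive run containing at least a $1/r^2$ fraction of the terms, one coordinate $p$ is always largest in absolute value.

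On that run, put

$$t_i=v_i/v_{i,p},\qquad \eta_i=\|t_i-t_{i+1}\|_\infty,\qquad v'_i=v_{i,p}(t_i-t_{i+1}).$$

The coordinates of $t_i$ are monotone, of constant sign and bounded by $1$. Hence $\sum_i\eta_i\le r$. Moreover, $v'_i\in v_i+\mathbb Rv_{i+1}$ and $\|v'_i\|_\infty=\eta_i\|v_i\|_\infty$.

Coordinate $p$ of $v'_i$ is zero, and deleting it leaves a regular sequence in $\mathbb R^{r-1}$. This is because a minor of $(v'_i)$ on $S$ is a minor of $(v_i)$ on $S\cup\{p\}$ times a factor of constant sign.

After $n-1$ such steps, at least $c_nM$ indices remain. The final vector at index $i$ lies in $e_i+\operatorname{span}(e_{i+1},\dots,e_{i+n-1})$ and is a multiple of one unit basis vector. Its length is at most $\prod_{j<n}\eta_i^{(j)}$, where $\sum_i\eta_i^{(j)}\le n$ for each step $j$. By averaging, some remaining $i$ has $\sum_j\eta_i^{(j)}\le n^2/(c_nM)$. This gives the bound. ∎

## Appendix C: Proof of Theorem 1

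*Lower bound.* Assume $\Lambda<\infty$. Let $V_k$ be the subspace of $V$ supported on $\{1,\dots,k\}$, with $V_0=\{0\}$. Its orthogonal complement in $V$ is spanned by the vectors $P(\mathbf 1-b_j)$ with $k\le j<\tau$. At most $N\le2q$ of them are needed.

Hence there is a vector $v$ as in (6), with $v_1=1$, for which $Pv$ is the projection of $\mathbf 1$ onto $V_k$. If $V_k=V_m$, this projection has squared norm at most $m$, and (6) gives $k\le\Lambda m$.

In particular, $V_1\ne V_0$. Let $1=m_1<\dots<m_r$, with $r\le N$, be the indices at which $\dim V_k$ increases. Then $m_{i+1}-1\le\Lambda m_i$ and $\tau\le\Lambda m_r$. Therefore $\tau\le(\Lambda+1)^N$.

*Upper bound.* Use the views $b_{m_i}$ with $m_i=\lceil\tau^{i/N}\rceil$, for $0\le i<N$. For every $k$, some $m_i$ lies in $[k\tau^{-1/N},k]$. If $v$ is constant on its first $k$ entries, then $\|Pv\|^2\ge m_iv_1^2$. Thus $\Lambda\le\tau^{1/N}(1+L)$.

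Lemma 1 converts both estimates into the stated bounds. ∎

## Appendix D: Proof of Theorem 2

### 1) Upper Bound

Suppose $\varphi$ is bounded by $B$ and is $B$-Lipschitz. In (3), $|F'(s)|\le\frac52Bs^{-1/2}$ almost everywhere on $[1,\tau]$. Hence $\|a^\varphi\|^2\le14B^2L$.

For $k<\tau$, put

$$\beta_k=\frac{b_k-(k/\tau)\mathbf 1}{1-k/\tau}.$$

This vector has mean zero and first entry $1$. Telescoping gives $\langle a^\varphi,\mathbf 1\rangle=0$ and $\langle a^\varphi,\beta_k\rangle=\sqrt k\,\varphi(\log k)$.

The weight in (5) is nondecreasing in both $k$ and $k'$. We may therefore assume that $k\le k'$ are the ages of $\theta$ and $\theta'$. Put $\delta=\log(k'/k)$ and write

$$v=\theta-\theta'=\mu\mathbf 1+\sum_{j=1}^rD_j\beta_{k_j}.$$

Here $k_1<\dots<k_r$ are the positions at which $\theta$ or $\theta'$ jumps, so $r\le2q$ and $k_j\ge k$. Let $u_j=\log k_j$. Then $v_1=\mu+\sum_jD_j$. If $\mathbf 1,a^\varphi\in V$, we have

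$$k(1+\delta)\mu^2\le\tau\mu^2\le\|Pv\|^2,\qquad \Big|\sum_jD_j\sqrt{k_j}\,\varphi(u_j)\Big|\le CB\sqrt L\,\|Pv\|. \tag{8}$$

It remains to bound $\sum_jD_j$. Let $p$ be the polynomial of degree below $r$ that interpolates $G(u)=e^{-u/2}$ at the $u_j$. Then $\sum_jD_j=\sum_jD_j\sqrt{k_j}\,p(u_j)$. Expanding Newton's form of $p$ in powers of $u/L$ and using (8), we obtain

$$\Big|\sum_jD_j\Big|\le C\sqrt L\,\|Pv\|\sum_{i<r}L^i\,\big|G[u_1,\dots,u_{i+1}]\big|.$$

By the mean value theorem, every divided difference of $G$ on these nodes is at most $k^{-1/2}$ in absolute value.

The term $i=2q-1$ occurs only if $r=2q$. In that case both $k$ and $k'$ are jump positions, so $u_r-u_1\ge\delta$. The recursion for divided differences bounds the top one by $2k^{-1/2}/\delta$. It is therefore at most $3k^{-1/2}/(1+\delta)$.

Since $\delta\le L$,

$$k(1+\delta)\Big(\sum_jD_j\Big)^2\le CL\big(L^{4q-3}+L^{4q-2}\big)\|Pv\|^2.$$

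Thus $\Lambda\le CL^{4q-1}$, and Lemma 1 applies.

### 2) Lower Bound

Put $n=2q$ and let $\dim V\le n+1$. We may assume $\Lambda\le L^{4q}$, since otherwise there is nothing to prove. Let $I$ be the set of integers in $[\tau^{1/3},\tau^{2/3}]$.

*Step 1: Removing the baseline.* Let $V'$ be the orthogonal complement of $P\mathbf 1\ne0$ in $V$, with projection $Q$. Then $\dim V'\le n$. For $k\in I$, put

$$\lambda_k=\frac{\langle Pb_k,P\mathbf 1\rangle}{\|P\mathbf 1\|^2},\qquad z(k)=\frac{P(b_k-\lambda_k\mathbf 1)}{1-\lambda_k}=\frac{Qb_k}{1-\lambda_k}.$$

By (6), $|\lambda_k|\le\sqrt{\Lambda k/\tau}\le\frac12$ for large $\tau$. Again by (6), for $k_1<\dots<k_r$ in $I$ with $r\le n$,

$$k_1\Big(\sum_jD_j\Big)^2\le\Lambda\Big\|\sum_jD_jz(k_j)\Big\|^2. \tag{9}$$

In particular, $\sqrt{k/\Lambda}\le\|z(k)\|\le2\|Qb_k\|\le2\sqrt k$. Write $e(k)=z(k)/\|z(k)\|$.

*Step 2: Separated ages give independent directions.* Put $\kappa=1/(4\sqrt\Lambda)$. Let $g$ be the least power of two with $g\ge16n^2\Lambda\kappa^{-2n}$, so that $g\le L^C$. Call a tuple in $I$ *separated* if $k_{j+1}\ge gk_j$ for all $j$.

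We claim that every separated tuple of length $r\le n$ satisfies

$$\operatorname{dist}\big(e(k_1),\operatorname{span}(e(k_2),\dots,e(k_r))\big)\ge\frac{\sqrt{k_1/\Lambda}}{2\|z(k_1)\|}\ge\kappa. \tag{10}$$

The case $r=1$ is immediate. For $r>1$, induction shows that $e(k_2),\dots,e(k_r)$ span a parallelepiped of volume at least $\kappa^n$. The projection $\sum_{j\ge2}E_je(k_j)$ of $e(k_1)$ onto their span therefore has $|E_j|\le\kappa^{-n}$.

Apply (9) with $D_1=1$ and $D_j=-E_j\|z(k_1)\|/\|z(k_j)\|$. For $j\ge2$,

$$|D_j|\le2\kappa^{-n}\sqrt{\Lambda/g}\le\frac1{2n}.$$

Hence $\sum_jD_j\ge\frac12$, and (10) follows.

*Step 3: The orientation is constant.* By (10), $\dim V'=n$, and every separated $n$-tuple has $|\det(e(k_1),\dots,e(k_n))|\ge\kappa^n$. On the other hand, for large $\tau$,

$$\|e(k+1)-e(k)\|\le\frac2{\|Qb_k\|}\le4\sqrt\Lambda\,\tau^{-1/6}<\kappa^n.$$

Moving one age by one slot within the separated tuples thus preserves the sign of the determinant. All separated $n$-tuples are connected by such moves: lower $k_1$ as far as possible, then $k_2$, and so on. So all these determinants share a sign.

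*Step 4: Applying Lemma 2.* The set $I$ contains $M\ge cL/\log L$ powers of $g$. By (7), at least half of them satisfy $\|z(k)\|^2\le48nk/M$. Lemma 2, applied to their directions, gives a separated tuple for which the left side of (10) is at most $CM^{1-n}$. The middle term of (10) is at least $c\sqrt{M/\Lambda}$. Therefore $\Lambda\ge cM^{2n-1}=cM^{4q-1}$.

*Step 5: The improvement for $q=1$.* By (7), at least $cL$ powers of two in $I$ satisfy $\|z(k)\|^2\le Ck/L$. Group them into classes according to $\lfloor\log_2\|z(k)\|\rfloor$. Keep either the even or the odd classes, whichever hold more members.

For $k<k'$ in different retained classes, the norms differ by a factor of at least two. Applying (9) with $D_1=1/\|z(k)\|$ and $D_2=-1/\|z(k')\|$ gives

$$\|e(k)-e(k')\|\ge\frac{\sqrt{k/\Lambda}}{2\|z(k)\|}.$$

If a class has at least $t$ members, comparing its largest member $k$ with its smallest gives $\|z(k)\|^2\le C2^{-t}k/L$. Since $\|z(k)\|^2\ge k/\Lambda$, this forces $t\le C\log L$.

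The largest members of such classes give points on the unit circle that are pairwise at least $c2^{t/2}\sqrt{L/\Lambda}$ apart. There are therefore at most $1+C2^{-t/2}\sqrt{\Lambda/L}$ such classes. Summing over $t$ counts all retained members, so

$$cL\le C\log L+C\sqrt{\Lambda/L}.$$

Hence $\Lambda\ge cL^3$. Lemma 1 completes the proof. ∎

## Appendix E: Proof of Theorem 3

*Lower bound.* There are at least $L/2$ powers of two not exceeding $\sqrt\tau$. By (7), one of them satisfies $\|Pb_k\|^2\le12Nk/L$. Taking $\theta=b_k$, $\theta'=0$ and $k'=\tau$ in (5) gives $\Lambda\ge L^2/(24N)$. Now apply Lemma 1.

*Upper bounds.* We use Assouad's generalized Koch curves [16]. For $0<p<1$ and every integer $m>1/p$, there is a map $\Gamma:[0,1]\to\mathbb R^m$ with

$$|u-u'|^p\le\|\Gamma(u)-\Gamma(u')\|\le C|u-u'|^p.$$

Take $(m,p)=(3,\frac12)$, or take $m=2$ and any fixed $p\in(\frac12,1)$.

Let $X$ interpolate $L^p(\Gamma(u/L)-\Gamma(0))$ linearly between $\lceil L\rceil+1$ equally spaced points of $[0,L]$. Then $X$ is $C$-Lipschitz and $\|X\|\le\rho:=CL^p$. Writing $d=\|X(u)-X(u')\|$, we have $d\ge|u-u'|^p-C$. Since $p\ge\frac12$, there is a constant $C_0$ with

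$$|u-u'|\le C_0(1+d^2). \tag{11}$$

The polygon $X$ may cross itself, so we replace $u$ by a quantity that depends only on $X(u)$:

$$h(u)=\min_{w\in[0,L]}\big\{w+2C_0\|X(u)-X(w)\|^2\big\}.$$

Clearly $h(u)\le u$. By (11), the expression in braces is at least $u-C_0+C_0\|X(u)-X(w)\|^2$. Thus $h(u)\ge u-C_0$, and every minimizer satisfies $\|X(u)-X(w)\|\le1$. It follows that

$$|h(u)-h(u')|\le2C_0(2d+d^2). \tag{12}$$

In particular, $h$ is $C$-Lipschitz.

Use $m+2$ views: $\mathbf 1$, and $a^\varphi$ for each coordinate $\varphi$ of $e^{(h(u)-u)/2}(1,X(u)/\rho)$. These coordinates are bounded and Lipschitz, uniformly in $\tau$.

As in Appendix D, let $k\le k'$ be the ages and write $v=\mu\mathbf 1+D\beta_k-D'\beta_{k'}$. A term of age $\tau$ is omitted and its coefficient set to zero. Put $u=\log k$, $u'=\log k'$, $r=e^{h(u)/2}$ and $r'=e^{h(u')/2}$. By (8),

$$E:=\big\|Dr\,(1,X(u)/\rho)-D'r'\,(1,X(u')/\rho)\big\|\le C\sqrt L\,\|Pv\|.$$

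The first coordinate gives $|Dr-D'r'|\le E$. The remaining coordinates then give $|D'|r'd\le2\rho E$.

We have $r,r'\ge c\sqrt k$, so (12) implies $|1/r-1/r'|\le Ck^{-1/2}\min(1,d)$. Therefore

$$|D-D'|\le\frac Er+|D'|r'\Big|\frac1r-\frac1{r'}\Big|\le Ck^{-1/2}E\Big(1+\frac\rho{1+d}\Big).$$

By (11), $1+\delta\le C\min(L,1+d^2)$, where $\delta=u'-u$. Hence

$$k(1+\delta)(D-D')^2\le CE^2(L+\rho^2)\le CL^{1+2p}\|Pv\|^2.$$

Together with the bound on $\mu$ in (8), this gives $\Lambda\le CL^{1+2p}$. Lemma 1 yields both upper bounds. ∎

## Appendix F: Proof of Theorem 4

*Part 1.* Orthogonalize the filter against the $\ell$ coordinate vectors and normalize it. This gives a unit or zero vector $a$ with

$$\|Pv\|^2\le\ell\|v\|_\infty^2+\langle a,v\rangle^2.$$

Put $\alpha=\langle a,\mathbf 1\rangle$. By (6), $\tau\le\Lambda(\ell+\alpha^2)$.

Let $k=\lfloor\alpha^2/4\rfloor\le\tau/4$. If $k\ge1$, then $\lambda=\langle a,b_k\rangle/\alpha$ satisfies $|\lambda|\le\frac12$. The vector $v=b_k-\lambda\mathbf 1$ has $\langle a,v\rangle=0$ and $\|v\|_\infty=v_1>0$. So (6) gives $k\le\Lambda\ell$, which also holds when $k=0$.

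Thus $\alpha^2\le4(\Lambda\ell+1)\le8\Lambda\ell$, and $\tau\le9\Lambda^2\ell$. Apply Lemma 1.

*Part 2.* Let $\chi$ be the characteristic polynomial of the recurrence, with roots $\lambda_1,\dots,\lambda_m$. Put

$$g=\big\lfloor(\tau/2)^{1/(2(\ell+m+1))}\big\rfloor.$$

Since $\Lambda\ge1$, we may assume that $g$ exceeds a large constant.

Among the intervals $(g^{2i},g^{2i+2}]$, for $0\le i\le\ell+m$, one contains no lag and none of the numbers $1/|1-\lambda_j|$. Call it $(K,K']$, and put $k=gK$.

Identify a vector $w$ with the polynomial $\sum_sw_sz^{s-1}$. Write $H_T=(1+z+\dots+z^{T-1})/T$. We choose polynomials $G_0,\dots,G_m$ as follows.

- Let $G_0=z^K$.
- If $|1-\lambda_j|\ge1/K$, let
$$G_j=H_K\,\frac{z-\lambda_j}{1-\lambda_j}=H_K+\frac{z^K-1}{K(1-\lambda_j)}.$$
- Otherwise $|1-\lambda_j|<1/K'$. Let $G_j=1-H_T/H_T(\lambda_j)$, with $T=\lfloor K'/(4m)\rfloor$. Here $|H_T(\lambda_j)-1|\le e^{1/4}-1<\frac12$.

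Each $G_j$ has coefficient $\ell_1$ norm at most $3$, and $G_j(\lambda_j)=0$ for $j\ge1$.

In the first two cases, $G_j(1)=1$ and $\deg G_j\le K$. So $(G_j-1)b_k$ has at most $2K$ nonzero coefficients, each of modulus at most $4$. In the third case, $\|(G_j-1)b_k\|\le2k/\sqrt T$. In every case, $\|(G_j-1)b_k\|^2\le Ck/g$.

Put $w=b_k\prod_{j=0}^mG_j$. Telescoping and Young's convolution inequality give $\|w-b_k\|^2\le Ck/g$.

For large $g$, the vector $w$ is supported on the ages $(K,K']$, so it vanishes at every lag. It is also a multiple of $\chi$ of degree below $K'\le\tau/2$. The recurrence therefore makes its real part orthogonal to every filter.

Hence $P(\operatorname{Re}w)=0$ and $\|Pb_k\|^2\le Ck/g$. By (6), $\Lambda\ge cg$, and Lemma 1 finishes the proof. ∎
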